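# On the Shortest Stabilizing Horizon Attainable by Frequency Shaping in Single-Loop Receding Horizon Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For some unstable non-minimum-phase systems, receding horizon control needs a minimum prediction horizon however the input is weighted against the output. We ask whether this limitation survives when the weight may be any stable, minimum-phase filter. We consider single-input single-output systems with a stabilizable and detectable linearization, no terminal cost, and fast replanning. Stability is local when the system is nonlinear. The answer is decided by an integer $\nu$ which measures the interlacing of the real nonnegative poles and zeros. If $\nu\le3$, every horizon is stabilizing for some filter. If $\nu\ge4$ and those poles and zeros lie in $[m,M]$, no filter stabilizes with a horizon below $2(\nu-3)\mathbf K(m/M)/M$, where $\mathbf K$ is the complete elliptic integral of the first kind. This is the best possible bound in terms of $\nu$, $m$ and $M$. A corresponding lower bound holds for discrete-time linear-quadratic value iteration.

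## I. Introduction

Receding horizon control (RHC) and value iteration (VI) turn a cost function into a feedback law, and the computation they require grows with how far ahead they must look. Since the designer chooses the cost, it matters how much of this burden belongs to the plant and how much to the choice.

Westenbroek, Siththaranjan, Sarwari, Tomlin and Sastry [1] studied this issue for running costs $\|y\|^2+\epsilon\|u\|^2$. Under structural assumptions, they showed that minimum-phase (MP) systems are stabilized with any horizon once $\epsilon$ is small. They also identified unstable non-minimum-phase (NMP) systems for which a minimum horizon is needed for all $\epsilon$ [1, Thm. 3].

The classical limitations caused by unstable poles and zeros cannot be removed by cascading the plant with a stable MP filter. This suggests our question: *is the minimum horizon a limitation of the same kind, or does it disappear when the weight may depend on frequency?* Frequency-shaped costs are a standard tool [2], [3], and they leave the unstable poles and zeros where they are.

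Two bodies of work bear on the question. The first bounds the horizon that suffices for a given cost [4]–[7]. The sharpest of these estimates [5], [6] are tight for a one-step decrease condition over classes defined by controllability and detectability constants. They do not give a necessary horizon for a given plant over a family of costs. Horizons can also be shortened by changing the cost in other ways, through time-increasing weights [8] or by matching a known controller [9].

The second concerns stabilization by restricted controllers. Youla, Bongiorno and Lu [10] proved that a stable stabilizing controller exists exactly when the real unstable poles and zeros satisfy a parity condition. Controllers that are both stable and MP require parity conditions on both the plant and its inverse [11].

We show that a parity condition also governs the horizon. For single-input single-output systems under fast replanning, the horizon can be made arbitrarily short exactly when *either* the plant *or* its inverse satisfies parity interlacing at finite points. This covers many systems to which the lower bound of [1] applies. For all other plants we obtain an explicit lower bound, valid for filters of any order, and show that its constant is sharp. We know of no earlier result of either kind. The lower bound starts from the Chandrasekhar equations [12], and the construction of filters borrows interpolation by invertible functions from [10].

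## II. Receding Horizon Control with Frequency-Shaped Costs

### A. Cost Formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),$$
with $u,y\in\mathbb R$, twice continuously differentiable data, $f(0)=0$ and $h(0)=0$.

**Assumption 1.** The linearization at the origin is stabilizable and detectable, and its transfer function $G$ is not zero.

This assumption is in force throughout. Write $G=n/d$, where $d$ is the characteristic polynomial of the linearization. Then $n$ and $d$ have no common root in $\mathbb H=\{\operatorname{Re}s\ge0\}$.

A *weight* is a real rational function $W$ such that $W$ and $1/W$ are proper and stable. We append to the state a minimal realization of $W$ driven by $y$, and use the cost
$$\int_0^T (Wy)(t)^2+u(t)^2\,dt. \tag{1}$$
Up to a factor, the costs of [1] are those with $W=\epsilon^{-1/2}$. As in [1], we assume that minimizers exist.

### B. Stabilizing Horizons

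RHC minimizes (1), applies the minimizer for a time $\Delta t$, and repeats. Let $(A,B,C)$ be the linearization of the cascade, with output $Wy$, and put
$$\dot P_t=A^\top P_t+P_tA+C^\top C-P_tBB^\top P_t,\qquad P_0=0,\qquad K_t=B^\top P_t .$$
We say that $W$ *stabilizes with horizon $T$* if $A-BK_T$ is Hurwitz. The next lemma justifies the term. All proofs are in the Appendix.

**Lemma 1.** *Fix $W$ and $T$. If $A-BK_T$ is Hurwitz, RHC makes the origin locally exponentially stable for all sufficiently small $\Delta t$. If it has an eigenvalue with positive real part, the origin is unstable for all sufficiently small $\Delta t$.*

The quantity of interest is
$$T_*(G)=\inf\{T>0:\text{ some weight stabilizes with horizon }T\}.$$

## III. Interlacing and the Characteristic Function

### A. The Interlacing Number

The plane curve $(d(s),n(s))$, $s\ge0$, avoids the origin. It meets the horizontal axis at zeros of $G$ and the vertical axis at poles. The *interlacing number* $\nu(G)$ is the number of multiples of $\pi/2$ attained by a continuous polar angle of this curve.

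If the real nonnegative poles and zeros are simple and alternate, $\nu$ is their total number. Multiplying $n$ or $d$ by a continuous function with no zero on $[0,\infty)$ does not change $\nu$.

We have $\nu\le3$ exactly when the curve misses one of the four half-axes, that is, when at least one of the following holds:

- **(P)** $d$ has the same sign at all zeros of $G$ in $[0,\infty)$.
- **(Z)** $n$ has the same sign at all poles of $G$ in $[0,\infty)$.

Condition (P) is the condition of [10] with the zero at infinity omitted. Condition (Z) is the same condition for $1/G$.

### B. The Characteristic Function

Our construction passes through irrational filters, so we need a stability test without a state space.

We identify a real measure on the time axis with its two-sided Laplace transform. Thus products are convolutions, constants are atoms at $t=0$, and $H^\sharp(s)=H(-s)$ is time reversal. "The axis" means the imaginary axis. The multiset of zeros of $H$ in $\mathbb H$ is $Z(H)$, and $\uplus$ is union with multiplicity.

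Let $\mathcal A$ be the algebra of measures consisting of an atom $H(\infty)$ at $0$ and a density on $t>0$ bounded by a decaying exponential. We use a standard consequence of the Paley–Wiener theorem: if $H,H'\in\mathcal A$, $H(\infty)\ne0$ and $Z(H)\subset Z(H')$, then $H'/H\in\mathcal A$.

Let $D,N\in\mathcal A$ with $D(\infty)\ne0$. Regard $\Gamma=N/D=\gamma+\Gamma_1$ as a causal measure with atom $\gamma$ and locally bounded density $\Gamma_1$. Its *optimal pair* is $u=1+j$, $y=\gamma+k$, where $j,k\in L^2[0,T]$ solve
$$y-\Gamma u=0\ \text{ on }[0,T],\qquad u+\Gamma^\sharp y=0\ \text{ on }t>0. \tag{2}$$
If $\mathsf G$ denotes convolution with $\Gamma$ on $L^2[0,T]$, these equations read $k=\Gamma_1+\mathsf Gj$ and $j=-\mathsf G^*k$. They have a unique solution, which is the optimal response to an input impulse. Define
$$\chi=u^\sharp D+y^\sharp N .$$
By (2), $\chi$ is a finite causal measure, with $\chi(\infty)=(1+\gamma^2)D(\infty)$. Call $(D,N)$ *$T$-stable* if $\chi$ has no zero in $\mathbb H$. Finally, put $D_G=d/(s+1)^{\deg d}$ and $N_G=n/(s+1)^{\deg n}$.

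**Lemma 2.**

*(a) A pair on $[0,T]$ which has the correct atoms and satisfies (2) with residuals $e,e'\in L^2[0,T]$ is within $\|e\|+\|e'\|$ of the optimal pair in $L^2$.*

*(b) $T$-stability is preserved when $D$ and $N$ are multiplied by the same invertible element of $\mathcal A$. If $N(\infty)\neq0$, it is also preserved when they are exchanged.*

*(c) A weight $W$ stabilizes with horizon $T$ if and only if $(D_G,\,WGD_G)$ is $T$-stable.*

## IV. The Computational Limits of Frequency Shaping

We first give the tools for constructing weights, and then treat the cases $\nu\le3$ and $\nu\ge4$.

### A. Constructing Weights

It suffices to find a $T$-stable pair with the right zeros.

**Lemma 3.** *Let $(D,N)$ be $T$-stable, with $D(\infty)N(\infty)\ne0$, $Z(D)=Z(d)$ and $Z(N)=Z(n)$. Then some weight stabilizes with horizon $T$.*

A *complementary pair of length $T_0$* consists of $p,q\in\mathcal A$, supported in $[0,T_0]$ and without zeros on the axis, such that
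$$pp^\sharp+qq^\sharp=1,\qquad p(\infty)=q(\infty)=1/\sqrt2 .$$
Such pairs come from spectral factorization.

**Lemma 4.** *Let $\varphi-\frac12$ be an even bounded density supported in $[-T_0,T_0]$, with $0<\varphi<1$ on the axis. Choose finite self-conjugate multisets $Z_0$ of zeros of $\varphi$ and $Z_1$ of zeros of $1-\varphi$, both in $\operatorname{Re}s>0$. Then there is a complementary pair of length $T_0$ with $Z(p)=Z_0$ and $Z(q)=Z_1$.*

The main step uses the function
$$\Phi(\zeta)=\frac{2\zeta}{(1-\zeta/2)^2}=\Big(\frac{2+\zeta}{2-\zeta}\Big)^2-1 .$$

**Lemma 5.** *Let $(p,q)$ be a complementary pair of length $T_0<T$. Let $E\in\mathcal A$ with $E(\infty)=1$, let $c$ be real with $0<|c|<2$, and put $F=E+\Phi(ce^{-sT})$. Suppose that*
$$Z(E)=\mathcal P\uplus Z(q),\qquad Z(F)=\mathcal Z\uplus Z(p).$$
*Then there is a $T$-stable pair with $D(\infty)=N(\infty)\ne0$, $Z(D)=\mathcal P$ and $Z(N)=\mathcal Z$.*

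The impulse response constructed in the proof follows $q/p$ and then has a narrow pulse just before time $T$. The pulse acts like a terminal penalty. Informally, it makes the optimizer behave at low frequencies like the compensator $-p/q$. The optimizer thus supplies the unstable controller poles and zeros which a weight cannot contain.

### B. Stability with Any Horizon for Weakly Interlaced Systems

**Theorem 1.** *Let Assumption 1 hold and let $\nu(G)\le3$. Then for every $T>0$ some weight stabilizes with horizon $T$.*

Under (P) or (Z), only one of $p$ and $q$ needs zeros in $\mathbb H$, and such pairs can be arbitrarily short.

The theorem places no restriction on nonreal poles and zeros or on the relative degree. It also does not work by using a stabilizing controller as the weight. A stable MP controller can exist only if (P) and (Z) both hold, since the closed-loop polynomial must have one sign on $[0,\infty)$.

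### C. Instability and a Sharp Limitation for Strongly Interlaced Systems

The obstruction comes from the way the closed-loop polynomial changes with the horizon. The next lemma rewrites the Chandrasekhar equations [12] as a system of Zakharov–Shabat type.

**Lemma 6.** *Let $\chi_t(s)=\det(sI-A+BK_t)$. There are real polynomials $\psi_t$, with $\psi_0/\chi_0=WG$, and a real function $\kappa(t)$ independent of $s$, such that*
$$\partial_t\chi=\kappa\psi,\qquad \partial_t\psi=s\psi-\kappa\chi. \tag{3}$$

The weight influences $\kappa$, which can be arbitrarily large. But $\kappa$ only rotates the curve $(\chi_t(s),\psi_t(s))$ rigidly. Stability requires the curve to unwind into a half-plane, and only the term $s\psi$ can unwind it. For $0\le m<M$ define
$$\tau(m,M)=\int_0^{\pi/2}\frac{2\,d\alpha}{|Me^{2i\alpha}-m|}=\frac2M\,\mathbf K\Big(\frac mM\Big)\ge\frac\pi M, \tag{4}$$
where $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. The second equality is Landen's transformation.

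**Theorem 2.** *Let Assumption 1 hold, let $\nu=\nu(G)\ge4$, and let the real nonnegative poles and zeros of $G$ lie in $[m,M]\subset[0,\infty)$. If*
$$T<(\nu-3)\,\tau(m,M),$$
*then for every weight, $A-BK_T$ has a real eigenvalue greater than $m$.*

Together, Theorems 1 and 2 give
$$T_*(G)=0\iff\nu(G)\le3 .$$
The constant cannot be improved.

**Theorem 3.** *Let $\nu\ge4$ be an integer, $0\le m<M$, and $T>(\nu-3)\tau(m,M)$. There is a linear plant satisfying Assumption 1, with interlacing number $\nu$ and with all its poles and zeros in $\mathbb H$ lying in $[m,M]$, for which some weight stabilizes with horizon $T$.*

### D. Scope of the Assumptions

Theorem 2 also covers a second weight $W_u$ on the input. Taking $W_uu$ as the new input only multiplies $n$ and $d$ by further Hurwitz polynomials.

The replanning interval in Lemma 1 must be small relative to the chosen weight. We make no claim for longer intervals, for several inputs, or for sums of differently filtered outputs.

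The weights in Theorems 1 and 3 depend on the plant and may have high order and fast dynamics. They establish where the limitation lies, and we claim no robustness for them.

### E. Value Iteration

For a digital implementation the lower bound needs no limit in $\Delta t$. Consider a stabilizable and detectable discrete-time linear plant with scalar input and output and nonzero transfer function. Define $\nu$ using the interval $[1,\infty)$. Let $(A,B,C)$ be its cascade with any stable MP digital weight. Run VI for the stage cost $(Cx)^2+u^2$ from $V^0=0$, and let $u=-K_kx$ be the greedy law for $V^k$.

**Proposition 1.** *Suppose $\nu\ge4$ and the poles and zeros in $[1,\infty)$ lie in $[e^m,e^M]$, where $0\le m<M$. If $k<(\nu-3)\tau(m,M)$, then $A-BK_k$ has a real eigenvalue greater than $1$.*

## V. Examples

**A removable limitation.** The plant $(s-1)/((s-2)(s-3))$ has only unstable poles and zeros, so [1, Thm. 3] gives a minimum horizon valid for all $\epsilon$. Here $\nu=2$, so $T_*=0$.

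**A permanent limitation.** The plant $(s-1)(s-3)/((s-2)(s-4)(s+1))$ has $\nu=4$. Hence $T_*\ge\frac12\mathbf K(\frac14)\approx0.798$.

**Flexible link.** For the frictionless manipulator of [1], with stiffness $K>1$ and the motor angle as output,
$$G=\frac{s^2+K-1}{s^4+(2K-1)s^2-K}.$$
This output performed poorly in the experiments of [1]. However, $\nu=1$, so it forces no minimum horizon for local stabilization.

**Pendulums on a cart.** Take a frictionless upright chain of $k$ links on a cart, with force as input and cart position as output. When the linearization is controllable, modal decomposition gives
$$G=\sum_{i=0}^k\frac{c_i}{s^2-\lambda_i^2},\qquad c_i>0,\quad 0=\lambda_0<\dots<\lambda_k .$$
One simple zero lies between consecutive $\lambda_i$, so $\nu=2k+1$. Thus $T_*=0$ for one link, whereas $T_*\ge2(k-1)\pi/\lambda_k$ for $k\ge2$.

## VI. Conclusion

With frequency-shaped costs and fast replanning, the single-loop systems that need a minimum horizon are exactly those with interlacing number at least four. Each further unit of interlacing adds $\tau(m,M)$ to the sharp lower bound. Natural next questions are the exact value of $T_*$ for an individual plant with $\nu\ge4$, and the filter order needed to approach it.

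## Appendix

Bounds on the axis extend to $\mathbb H$ for bounded analytic functions, by the maximum principle. We use this without further comment.

### A. Proof of Lemma 1

The input $u=0$ costs $O(|x_0|^2)$, so any minimizer has $L^2$ norm $O(|x_0|)$. For inputs of this size, Gronwall's inequality shows that the state and the cost differ from those of the linearization by $O(|x_0|^2)$ and $O(|x_0|^3)$, respectively.

The linear-quadratic cost exceeds its minimum by at least $\|u-u_{LQ}\|^2$. Hence minimizers satisfy $\|u-u_{LQ}\|=O(|x_0|^{3/2})$. The sampled closed-loop map is therefore differentiable at $0$, with derivative $I+\Delta t(A-BK_T)+O(\Delta t^2)$. The linearization principle gives both claims. ∎

### B. Proof of Lemma 2

(a) The differences $\bar j,\bar k$ satisfy $\bar k-\mathsf G\bar j=e$ and $\bar j+\mathsf G^*\bar k=e'$. Thus $\|\bar j\|^2+\|\bar k\|^2=\langle\bar k,e\rangle+\langle\bar j,e'\rangle$.

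(b) A common factor does not change $\Gamma$. For the exchange, multiply the equations (2) by the causal measure $1/\Gamma$ and the anticausal measure $1/\Gamma^\sharp$, respectively. This shows that $(y,u)/\gamma$ is the optimal pair of $1/\Gamma$.

(c) Here $\gamma=0$, and $j,k$ are the optimal input and output from the initial state $B$. The costate equation gives $P_TB=\int_0^Te^{A^\top t}C^\top k(t)\,dt$. The density of $u^\sharp+\Gamma y^\sharp$ at $t'>0$ is therefore
$$\int_0^T k(t)\,Ce^{A(t+t')}B\,dt=K_Te^{At'}B .$$
So $\chi=D_G\,(1+K_T(sI-A)^{-1}B)$, which is $\det(sI-A+BK_T)$ divided by a Hurwitz polynomial. ∎

### C. Proof of Lemma 3

We first show that $(D,\,N\lambda/(s+\lambda))$ is $T$-stable for large $\lambda$.

Only the restriction of $\Gamma$ to $[0,T]$ enters (2), so we use that restriction, which is bounded on the axis. With $b=\sqrt{1+\gamma^2}$ we have $u+\Gamma^\sharp y=b^2+e$, where $e\in L^2$ is supported in $t\le0$. Put
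$$\Gamma_\lambda=\frac{\lambda\Gamma}{s+\lambda},\qquad \tilde u=\frac{s+\lambda}{s+b\lambda}\,u,\qquad \tilde y=\frac{\lambda}{s+b\lambda}\,y .$$
Then $\tilde y-\Gamma_\lambda\tilde u=0$ on $[0,T]$, and
$$\tilde u+\Gamma_\lambda^\sharp\tilde y=\frac{b\lambda-s}{\lambda-s}+\frac{\lambda^2e-s^2j}{(s+b\lambda)(\lambda-s)} .$$
The first term is anticausal. The second tends to $e/b$ in $L^2$, by Plancherel's theorem and dominated convergence. The parts of $\tilde u,\tilde y$ on $t>T$ also tend to $0$ in $L^2$.

By Lemma 2(a), the new characteristic function satisfies, uniformly on the axis,
$$\chi_\lambda=\frac{\lambda^2\chi-s^2u^\sharp D}{(b\lambda-s)(\lambda+s)}+o(1)=\frac{\chi}{b^2}\,\frac{b\lambda+s}{\lambda+s}+o(1).$$
The second equality holds because $u^\sharp D-\chi/b^2$ vanishes at infinity, while its multiplier is bounded and tends to $0$ on bounded sets. The main term on the right is bounded away from zero on $\mathbb H$, uniformly in $\lambda$. This proves the claim.

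By Lemma 2(b), $(D_G,\,N_GU\lambda/(s+\lambda))$ is $T$-stable for some invertible $U\in\mathcal A$. Its second entry has no atom. By Lemma 2(a), $T$-stability persists under small changes of that entry in $L^1\cap L^2$.

Sums of decaying exponentials are dense in $L^1\cap L^2$, so we may take $U$ rational and still invertible. We may also multiply the entry by $(1+s/\lambda')^{1-r}$, where $r=\deg d-\deg n$ and $\lambda'$ is large. Lemma 2(c) now applies to the weight
$$W=\frac{U\,(s+1)^r}{(1+s/\lambda)(1+s/\lambda')^{r-1}}.\qquad∎$$

### D. Proof of Lemma 4

By the Wiener–Lévy theorem, $\log2\varphi$ is an even $L^1$ density. Exponentiating its causal part gives $\varphi=p_0p_0^\sharp$, where $p_0$ and $1/p_0$ are finite causal measures and $p_0(\infty)=1/\sqrt2$. The identity $p_0=\varphi/p_0^\sharp$ shows that $p_0$ is supported in $[0,T_0]$ and has a bounded density.

Thus $p_0$ is entire. It has no zeros in $\mathbb H$, so it vanishes on $-Z_0$. Put
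$$p=p_0\prod_{a\in Z_0}\frac{s-a}{s+a}.$$
Division by $s+a$ at a zero $-a$ preserves support in $[0,T_0]$, and $pp^\sharp=\varphi$. Construct $q$ from $1-\varphi$ in the same way. ∎

### E. Proof of Lemma 5

We need a way to control zeros under perturbation.

**Lemma 7.** *Let $E\in\mathcal A$ with $E(\infty)=1$, let $c$ be real with $0<|c|<2$, and put $F=E+\Phi(ce^{-sT})$. Then $Z(E)$ and $Z(F)$ are finite. Let $\zeta_\Lambda$ be finite causal measures with $\sup_\Lambda\sup_{\mathbb H}|\zeta_\Lambda|<2$, which converge to $ce^{-sT}$ uniformly on bounded subsets of $\mathbb C$ as $\Lambda\to\infty$. Let $Z_\Lambda\subset\mathbb H$ be self-conjugate multisets converging to $Z(F)$. Then there are $E_\Lambda=E+R_\Lambda$ such that, for large $\Lambda$,*
$$Z(E_\Lambda)=Z(E),\qquad Z(E_\Lambda+\Phi(\zeta_\Lambda))=Z_\Lambda .$$
*Here $R_\Lambda\to0$ in a fixed finite-dimensional space of real, stable, strictly proper rational functions.*

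*Proof.* The function $1+\Phi$ is bounded away from $0$ on compact subsets of $|\zeta|<2$, and $E\to1$ at infinity. So the zeros of $E$ and $F$ in $\mathbb H$ lie in a bounded set, and they are finite in number. The two multisets are disjoint because $F-E$ has no zeros.

Take $R_\Lambda$ with denominator $(s+1)^{|Z(E)|+|Z(F)|}$, interpolating $0$ on $Z(E)$ and $-E-\Phi(\zeta_\Lambda)$ on $Z_\Lambda$, with multiplicities. Hermite interpolation is continuous in the nodes and the analytic data, so $R_\Lambda\to0$. The zeros in $\mathbb H$ of the perturbed functions again lie in a fixed bounded set. By Hurwitz's theorem there are none besides those prescribed. ∎

**Step 1: the pair $(D,N)$.** Let $\Lambda$ be large. Write $\sigma=s/\Lambda$, $z=e^{-sT}$ and $\varsigma=\operatorname{sign}c$, and put
$$\ell=\frac1{1+\sigma},\qquad\beta=\frac z{1-\sigma},\qquad\rho=\frac2{1-\sigma}-\frac{2-|c|}{1+\sigma}.$$
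Here $\ell$ is the density $\Lambda e^{-\Lambda t}$ on $t>0$, and $\beta$ is the density $\Lambda e^{\Lambda(t-T)}$ on $t<T$.

The function $\rho$ is a proper convex combination of $2/(1-\sigma)$ and $4\sigma/(1-\sigma^2)$. On the axis both have modulus at most $2$, with equality at different points, and both vanish at infinity. Hence $\sup|\rho|<2$ on the axis.

Let $\zeta=\zeta_\Lambda\in\mathcal A$ be the restriction of $\varsigma z\rho$ to $t\ge0$:
$$\zeta=\varsigma\Big(z\rho-\frac{2e^{-\Lambda T}}{1-\sigma}\Big).$$
For large $\Lambda$ this family satisfies the hypotheses of Lemma 7. Apply that lemma with $Z_\Lambda=Z(F)$, and define
$$D=\frac{E_\Lambda}{q},\qquad N=\frac{E_\Lambda+\Phi(\zeta)}{p}.$$
These lie in $\mathcal A$, have the required zeros, and equal $\sqrt2$ at infinity. They are bounded on the axis uniformly in $\Lambda$.

**Step 2: the optimal pair.** For a causal measure $H$ of exponential order less than $\Lambda$,
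$$H\beta=H(\Lambda)\beta\ \text{ on }t<T,\qquad H^\sharp\ell=H(\Lambda)\ell\ \text{ on }t>0. \tag{5}$$
If the density of $H$ is bounded by an exponential independent of $\Lambda$, then $H(\Lambda)=H(\infty)+O(1/\Lambda)$. This applies to $p$ and to the causal measure $q/(pE_\Lambda)$. Both $\beta$ and $\ell$ have $L^1$ norm $1$ and $L^2$ norm $O(\sqrt\Lambda)$.

On $[0,T]$, the density of $\zeta^k$ is
$$(2\varsigma\Lambda e^{-\Lambda T})^k\,\frac{t^{k-1}e^{\Lambda t}}{(k-1)!}.$$
So $\Phi(\zeta)-2\zeta$ is exponentially small there, and (5) gives
$$N/D=q/p+4\varsigma\beta+O(\Lambda^{-1/2})\quad\text{in }L^2[0,T]. \tag{6}$$

Consider
$$\tilde u=p(1-\ell)-\varsigma q^\sharp\beta,\qquad\tilde y=q(1-\ell)+\varsigma p^\sharp\beta .$$
These measures have atoms $1/\sqrt2$ and uniformly bounded total variation. At distance $t'$ outside $[0,T]$, their densities and that of $\beta$ are $O(\Lambda e^{-\Lambda(T-T_0+t')})$. Truncating them to $[0,T]$ therefore has an exponentially small effect on (2).

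By (6) and $pp^\sharp+qq^\sharp=1$, the two residuals in (2) are, up to $o(1)$ in $L^2[0,T]$,
$$\tilde y-(q/p+4\varsigma\beta)\tilde u=\varsigma\big[1/p-4p(1-\ell)\big]\beta+4q^\sharp\beta^2,$$
$$\tilde u+(q/p+4\varsigma\beta)^\sharp\tilde y=(1-\ell)/p^\sharp+2p^\sharp(\ell+\ell^\sharp)+4\varsigma q(1-\ell)\beta^\sharp .$$
In the second line we used $\beta\beta^\sharp=(\ell+\ell^\sharp)/2$.

The last term in each line is exponentially small on $(0,T)$, because $T_0<T$. By (5) and $\ell(\Lambda)=\frac12$, the remaining terms on $(0,T)$ are
$$\varsigma\Big(\frac1{p(\Lambda)}-2p(\Lambda)\Big)\beta\qquad\text{and}\qquad\Big(2p(\Lambda)-\frac1{p(\Lambda)}\Big)\ell .$$
Both are $O(\Lambda^{-1/2})$ in $L^2$, since $p(\infty)=1/\sqrt2$. By Lemma 2(a), the optimal pair equals $\sqrt2(\tilde u,\tilde y)+o(1)$ uniformly on the axis.

**Step 3: stability.** On the axis we now have
$$\chi/\sqrt2=(1-\ell^\sharp)(p^\sharp D+q^\sharp N)+\varsigma\beta^\sharp(pN-qD)+o(1).$$
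Here $pN-qD=\Phi(\zeta)$ and $\beta^\sharp=\ell/z$.

The difference $p^\sharp D+q^\sharp N-2-\Phi(\zeta)$ is bounded and vanishes at infinity, uniformly in $\Lambda$. The factor $1-\ell^\sharp$ is bounded and tends to $0$ on bounded sets. Their product is therefore $o(1)$, and
$$\frac{(1-\zeta/2)^2\chi}{2\sqrt2}=X+(1-\ell^\sharp)\frac{\zeta^2}4+o(1),\qquad X=1-\ell^\sharp+\ell\rho=\frac{\sigma^2+3\sigma+|c|}{(1+\sigma)^2}.$$
Both $X$ and $1/X$ are analytic and bounded on $\mathbb H$, uniformly in $\Lambda$. At $\sigma=i\omega$,
$$|X|^2=\frac{(|c|-\omega^2)^2+9\omega^2}{(1+\omega^2)^2}\ge\frac{\omega^2}{1+\omega^2}=|1-\ell^\sharp|^2 .$$
Consequently, for large $\Lambda$,
$$\left|\frac{(1-\zeta/2)^2\chi}{2\sqrt2\,X}-1\right|\le\tfrac14\sup_{i\mathbb R}|\rho|^2+o(1)<1$$
on the axis, and hence on $\mathbb H$. So $\chi$ has no zero in $\mathbb H$. ∎

### F. Proof of Theorem 1

Suppose (P) holds. Choose $c=\pm1$ so that $-cD_G>0$ at the real points of $Z(n)$. Then $-\Phi(ce^{-sT})/D_G$ is analytic and nonzero near $Z(n)$, and positive at its real points. It therefore has a conjugate-symmetric logarithm near $Z(n)$.

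Let $Q$ be a real, stable, strictly proper rational function which interpolates this logarithm on $Z(n)$, with multiplicities. Put $E=D_Ge^Q\in\mathcal A$ and $F=E+\Phi(ce^{-sT})$. Then
$$Z(E)=Z(d),\qquad Z(F)=Z(n)\uplus Z_0$$
for a finite self-conjugate multiset $Z_0$. By Lemma 7 with $\zeta_\Lambda=ce^{-sT}$, we can shift $Z_0$ slightly to the right while keeping the other zeros. So assume that $Z_0$ lies in $\operatorname{Re}s>0$.

For $\delta>0$ let
$$S(s)=\Big(\frac{\sinh\delta s}{\delta s}\Big)^2. \tag{7}$$
This is an even bounded density on $[-2\delta,2\delta]$, and $0\le S\le1$ on the axis. Put
$$\varphi=\frac12\prod_{a\in Z_0}\Big(1-\frac{S}{S(a)}\Big).$$
For $a\in Z_0$ we have $S(a)=1+\delta^2a^2/3+O(\delta^4)$ and $a^2\notin(-\infty,0]$. For small $\delta$, therefore, $S(a)$ is close to $1$ and lies outside $[0,1]$. On the axis, each real factor and each product of two conjugate factors then lies in $(0,1]$.

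Take $\delta$ small enough that also $2\delta|Z_0|\le T/2$. Lemma 4 gives a complementary pair of length $T/2$ with $Z(p)=Z_0$ and $Z(q)=\emptyset$. Lemmas 5 and 3 give the weight.

If (Z) holds, run the same construction with poles and zeros exchanged, using $N_G/N_G(\infty)$ in place of $D_G$. Exchange the resulting pair by Lemma 2(b), and then apply Lemma 3. ∎

### G. Proofs of Lemma 6 and Theorem 2

Differentiating the Riccati equation gives
$$\ddot P=(A-BK)^\top\dot P+\dot P(A-BK),\qquad\dot P_0=C^\top C .$$
Hence $\dot P=L^\top L$, where $\dot L=L(A-BK)$ and $L_0=C$. With $\kappa=LB$ we obtain $\dot K=\kappa L$ and $\dot L=LA-\kappa K$. Now write
$$\chi_t=\chi_0\big(1+K_t(sI-A)^{-1}B\big),\qquad\psi_t=\chi_0L_t(sI-A)^{-1}B .$$
Differentiating, and using $A(sI-A)^{-1}=s(sI-A)^{-1}-I$, gives (3). This proves Lemma 6.

The polynomials $\chi_0$ and $\psi_0$ are $d$ and $n$ multiplied by Hurwitz polynomials. So the curve $(\chi_0,\psi_0)$ has interlacing number $\nu$. By linearity of (3), the vector $(\chi_t(s),\psi_t(s))$ never vanishes for $s\ge0$. Its continuous polar angle $\theta(t,s)$ satisfies
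$$\partial_t\theta=\tfrac s2\sin2\theta-\kappa. \tag{8}$$

Choose $s_1,s_2\in[m,M]$ with $\theta(0,s_1)-\theta(0,s_2)=(\nu-1)\pi/2$. Put $\alpha(t)=\theta(t,s_1)-\theta(t,s_2)$. The term $\kappa$ cancels, leaving
$$|\dot\alpha|=\tfrac12\Big|\operatorname{Im}\big[e^{2i\theta(t,s_2)}(s_1e^{2i\alpha}-s_2)\big]\Big|\le\tfrac12|s_1e^{2i\alpha}-s_2| .$$

Suppose $\chi_T\ge0$ on $[m,M]$. Then $\theta(T,\cdot)$ stays in an interval of length $\pi$ there, so $\alpha(T)\le\pi$. Therefore
$$T\ge\int_\pi^{(\nu-1)\pi/2}\frac{2\,d\alpha}{|s_1e^{2i\alpha}-s_2|}=(\nu-3)\,\tau(\min s_i,\max s_i)\ge(\nu-3)\,\tau(m,M).$$
The last step uses (4) and the monotonicity of $\mathbf K$.

For smaller $T$, the monic polynomial $\chi_T$ is thus negative somewhere in $[m,M]$. It has a real root to the right of that point. ∎

### H. Proof of Theorem 3

By continuity of $\tau$ we may assume $m>0$. Put $T_1=(\nu-3)\tau(m,M)$ and fix $T_0\in(T_1,T)$.

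**Step 1: an extremal complementary pair.** Solve $\dot\alpha=\frac12|Me^{2i\alpha}-m|$ with $\alpha(0)=0$, so that $\alpha(T_1)=(\nu-3)\pi/2$. Choose a smooth $\vartheta(t)$ for which $e^{2i\vartheta}(Me^{2i\alpha}-m)$ is a positive multiple of $i$. Put $\kappa=\frac m2\sin2\vartheta-\dot\vartheta$.

Solve (3) with this $\kappa$, using the initial value $(\cos\vartheta(0),\sin\vartheta(0))$ for every $s$. By (8), the angles at $s=m$ and $s=M$ are $\vartheta$ and $\vartheta+\alpha$. Let $(v_1(s),v_2(s))$ be the solution at time $T_1$, rotated by $-\vartheta(T_1)$. Its angle goes from $0$ at $s=m$ to $(\nu-3)\pi/2$ at $s=M$.

Expansion in iterated integrals of $\kappa$ shows that $v_1,v_2$ are finite measures on $[-T_1,0]$. The flow (3) conserves the scalar product of the solutions at $s$ and $-s$, so $v_1v_1^\sharp+v_2v_2^\sharp=1$. Hence
$$\Psi=v_1v_1^\sharp-v_2v_2^\sharp$$
is an even finite measure on $[-T_1,T_1]$, with $|\Psi|\le1$ on the axis. It takes the values $1,-1,1,\dots$ at $\nu-2$ increasing points of $[m,M]$.

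Take $S$ from (7) with $2\delta\le T_0-T_1$. Choose $b$ with $1/S(m)<b<1$, and put $\varphi=\frac12(1+bS\Psi)$. Then $0<\varphi<1$ on the axis. At the points just found, $\varphi$ is alternately greater than $1$ and less than $0$. So there are
$$m<a_1<\dots<a_{\nu-2}<M$$
with $\varphi(a_i)=1$ for odd $i$ and $\varphi(a_i)=0$ for even $i$. Lemma 4 gives a complementary pair of length $T_0$ in which $Z(q)$ consists of the odd-indexed points and $Z(p)$ of the even-indexed points.

**Step 2: the plant.** Choose one more node $a_{\nu-1}\in(a_{\nu-2},M)$, and let
$$E_0=\prod_{i=1}^{\nu-1}\frac{s-a_i}{s+1}.$$
Take $c$ small, with $cE_0'(a_1)>0$. Let $E$ be the rational function with denominator $(s+1)^{\nu-1}$ and $E(\infty)=1$ which equals $-\Phi(ce^{-sT})$ on $Z(p)$ and vanishes at the other nodes.

Both $E$ and $F=E+\Phi(ce^{-sT})$ equal $E_0+O(c)$ uniformly on $\mathbb H$. By Rouché's theorem, their zeros in $\mathbb H$ are simple real points $e_i$ and $f_i$, respectively, one near each $a_i$. Moreover,
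$$f_i-e_i=-\frac{2ce^{-a_iT}}{E_0'(a_i)}+o(c).$$
Thus $f_i<e_i$ for odd $i$, and $e_i<f_i$ for even $i$.

By construction $Z(q)\subset Z(E)$ and $Z(p)\subset Z(F)$. Let $G$ have poles $Z(E)\setminus Z(q)$ and zeros $Z(F)\setminus Z(p)$, together with enough poles at $-1$ to be strictly proper. Take a minimal realization.

For $i\le\nu-2$, the plant has one zero near $a_i$ if $i$ is odd and one pole if $i$ is even. Near $a_{\nu-1}$ it has one of each, in the order that continues the alternation. These $\nu$ points lie in $(m,M)$, so $\nu(G)=\nu$. Lemmas 5 and 3 give the weight. ∎

### I. Proof of Proposition 1

We use the rotation form of the discrete Chandrasekhar recursion [13]. Completing the square gives
$$u^2+(Cx)^2+V^k(Ax+Bu)=R_k(u+K_kx)^2+V^{k+1}(x),\qquad R_k>0 .$$
Suppose $V^{k+1}-V^k=(L_kx)^2$, which holds for $k=0$ with $L_0=C$. Rotate the pair of linear forms
$$\big(\sqrt{R_k}\,(u+K_kx),\ L_k(Ax+Bu)\big)$$
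so that $u$ has positive coefficient in the first and is absent from the second. Comparison with the identity for $k+1$ shows that the result is $(\sqrt{R_{k+1}}(u+K_{k+1}x),\,L_{k+1}x)$, with $V^{k+2}-V^{k+1}=(L_{k+1}x)^2$.

Evaluate these forms at $u=\det(e^sI-A)$ and $x=\operatorname{adj}(e^sI-A)B$, for which $Ax+Bu=e^sx$. Put $\chi_k=\sqrt{R_k}\det(e^sI-A+BK_k)$ and $\psi_k=L_kx$. Then $(\chi_{k+1},\psi_{k+1})$ is obtained from $(\chi_k,e^s\psi_k)$ by a rotation independent of $s$.

Each iteration is thus the flow of (3) for unit time with $\kappa=0$, followed by a rotation which leaves angle differences unchanged. The proof of Theorem 2 applies with $T=k$. ∎
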